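# A QUANTUM EXAMPLE ORACLE IS A MEMBERSHIP ORACLE FOR ANOTHER FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bshouty and Jackson proved that a uniform quantum example oracle for a Boolean function $f$ is weaker than a membership oracle for $f$. We show that it is nevertheless equivalent to a membership oracle for a different, randomly chosen Boolean function $F$, each value of which depends on at most one value of $f$. Four quantum queries to $F$ produce a quantum example exactly. Conversely, any $T$ quantum queries to $F$ can be efficiently simulated with error $\epsilon$ from $O(T^2/\epsilon)$ quantum examples, which is optimal. They can also be simulated with $2T$ forward and inverse calls to any circuit that prepares the example. With twelve queries and exponentially small error, such an equivalence holds for every distribution, and in fact for every quantum state with a real density matrix. These results need no computational assumption and no bound on the complexity of the target.

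**Key words.** quantum example oracle, membership oracle, bent function, state synthesis, sample-to-query lifting

**AMS subject classifications.** 68Q12, 68Q32

**1. Introduction.** A quantum learner usually has one of two kinds of access to its target $f$. It may query $f$ in superposition, or it may receive copies of the state $\sum_x\sqrt{D(x)}\,|x,f(x)\rangle$. Bshouty and Jackson [5] introduced the second kind, the quantum example oracle. They proved that it suffices for learning DNF under the uniform distribution and that it cannot simulate membership queries. The only construction of it that they knew, however, used a membership oracle for $f$, and they wondered whether much less would do.

We ask a sharper question: *is there an ordinary Boolean function whose membership oracle has the power of the quantum example oracle and no more?* For classical examples this is easy, since a long table of independent examples will serve. Quantum examples cannot be tabulated in this way. The function must determine exponentially many amplitudes, yet an algorithm that queries it at will must learn no more than copies of the state would reveal.

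We show that such a function exists. For the uniform distribution we construct a random Boolean function $F$ from which four queries prepare the example exactly. Evaluating $F$ takes at most one evaluation of $f$. In the other direction, *any* circuit that prepares the example can stand in for $F$, at a cost of one forward and one inverse run per query. Thus $F$ is, up to a constant factor, the weakest possible reversible source of quantum examples. It follows that $T$ queries to $F$ can be simulated with error $\epsilon$ from $O(T^2/\epsilon)$ examples, and we prove a matching lower bound. We then extend the equivalence to all distributions and to all real mixed states.

Each direction has a history of its own. Work on state synthesis [11, 18] (see also [6]) shows that every state can be prepared from some Boolean oracle, but this does not say that copies of the state can replace the oracle. Copies are known to simulate several *unitary* oracles [12, 20, 10]. The strongest result of this kind, which we use, is due to Tang, Wright, and Zhandry [19]. We obtain their bound $O(T^2/\epsilon)$ for a Boolean oracle.

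The closest work is the recent classical obfuscator for quantum channels [8]. Assuming post-quantum one-way functions, it turns any polynomial-size quantum circuit into classical oracles that evaluate the circuit with exponentially small error. It applies in particular to a small circuit preparing quantum examples, and it also handles quantum inputs, which we do not. For state oracles we go further in three respects. Our simulation is unconditional. It covers all functions and states, almost all of which have no small circuit. Finally, its overhead in queries is an absolute constant in both directions, so lower bounds transfer with their exponents intact.

The construction has two layers. The first multiplies a function by a secret bent function and makes the dual bent function available. This gives a simulation from $O(T^4/\epsilon)$ examples. The second layer applies the first to a padded version of the target, whose examples can be manufactured without knowing the target.

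Several ingredients are borrowed. The bent functions are those of Maiorana and McFarland [17]. Such functions, in hidden coordinates, were used for *classical* query lower bounds in [9, 7], and masked Forrelated pairs appear in [14]. Our quantum analysis is in the spirit of Zhandry's compressed oracle [24], the path-recording oracle of Ma and Huang [16], and the bosonic oracle of [3]. The second layer uses random signs on random tags, as in Ananth and Goldin [1], together with the familiar device of postponing a teleportation [2].

**2. Definitions and Notation.**

**2.1. Functions and States.** Boolean functions take values in $\{-1,+1\}$, and bit strings are vectors over $GF(2)$. The *phase state* of a Boolean function $\sigma$ on $h$ bits is
$$\psi_\sigma=2^{-h/2}\sum_z\sigma(z)|z\rangle .$$
We write $H$ for the Hadamard transform on a register, and we set $Z^y|x\rangle=(-1)^{x\cdot y}|x\rangle$ and $X^y|x\rangle=|x+y\rangle$. For $k=(k',k'')\in\{0,1\}^{2d}$, let $P_k=Z^{k'}X^{k''}$. Distance between states means trace distance. A state is *real* if its density matrix has real entries. We abbreviate $M(M-1)\cdots(M-k+1)$ by $(M)_k$.

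**2.2. Oracles.** A query to the membership oracle $MEM(F)$ is the unitary $|b,e\rangle\mapsto F(e)^b|b,e\rangle$, where $b\in\{0,1\}$. Up to a Hadamard gate on $b$, this is the usual query. The quantum example oracle $QEX(f,D)$ supplies copies of
$$\xi_{f,D}=\sum_{x\in\{0,1\}^n}\sqrt{D(x)}\,\Big|x,\frac{1-f(x)}2\Big\rangle ,$$
and we write $\xi_f$ when $D$ is uniform. A *preparer* of a state $\rho$ is any unitary $U$ such that a designated register of $U|0\rangle$ has reduced state $\rho$.

**2.3. Known Results.** Besides teleportation [2] and amplitude amplification [4], we use four facts. The procedures in the first two are efficient and do not depend on the state.

* **(A)** [15, 13] From $O(1/\delta)$ copies of a pure state $\chi$, one can apply $I-2|\chi\rangle\langle\chi|$ with error $\delta$ in diamond norm.
* **(B)** [19, Theorem 1.5] For every $\rho$ there is a distribution on preparers $U$ of $\rho$ with the following property. In any circuit, $q$ calls to $U$ and $U^{-1}$ can be replaced by a procedure using $O(q^2/\delta)$ copies of $\rho$, so that the output is within $\delta$ of the original output averaged over $U$.
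* **(C)** [22] An algorithm making $T$ quantum queries behaves identically on a uniformly random function and on a $2T$-wise independent one.
* **(D)** (Sheppard's formula) If $\alpha,\alpha'$ are centered, jointly Gaussian, and have correlation $\theta$, then $\mathbf E[\operatorname{sign}(\alpha)\operatorname{sign}(\alpha')]=\frac2\pi\arcsin\theta$.

**3. Boolean Encodings of an Example Oracle.** We now say what it means for a Boolean function to be equivalent to a source of quantum states.

DEFINITION 1. *An* encoding *of a family of states assigns to each state $\rho$ a random Boolean function $F$. A* generator *is a unitary circuit, independent of $\rho$, that queries $F$ in order to prepare $\rho$.*

*A* $T$-query simulator with error $\epsilon$ *is a procedure with private memory, independent of $\rho$, that acts on the query register in place of $MEM(F)$. We require that for every $\rho$ and every $T$-query algorithm, the final state of the algorithm is within $\epsilon$ of its final state with $MEM(F)$, averaged over $F$.*

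The function $F$ is drawn once and then fixed. The algorithm may have unlimited running time and may depend on $\rho$, though not on the random choices that define $F$.

DEFINITION 2. *An encoding is* $\lambda$-tight *if for all $T\le2^\lambda$ and $2^{-\lambda}\le\epsilon\le1$ it has the following two $T$-query simulators with error $\epsilon$:*

*1) one that is given an arbitrary preparer $U$ of $\rho$ and makes $T$ calls to $U$ and $T$ calls to $U^{-1}$;*

*2) one that is given $O(T^2/\epsilon)$ copies of $\rho$.*

*Both must run in time polynomial in $T$, $1/\epsilon$, $\lambda$, and the sizes of the registers.*

All constants hidden by our asymptotic notation are absolute.

**4. Masking with a Bent Function.** In this section we encode a phase state, with a simulation that is polynomial but not tight. Fix any Boolean function $\Phi$ on $2m$ bits and put $M=2^m$.

**4.1. The mask.** Choose independently and uniformly an invertible $2m\times2m$ matrix $A$ over $GF(2)$, a permutation $\nu$ of $\{0,1\}^m$, and a Boolean function $s$ on $m$ bits. For $x,y\in\{0,1\}^{2m}$ write
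$$Ax=(i,u),\qquad (A^{-1})^{\mathsf T}y=(v,j),$$
so that $x\cdot y=i\cdot v+u\cdot j$. We call $i$ the *row* of $x$ and $j$ the *column* of $y$. Let $c_{ij}$ be $s(i)$ if $\nu(i)=j$ and $0$ otherwise. Define
$$g(x)=\sum_{j'}(-1)^{u\cdot j'}c_{ij'},\qquad g^*(y)=\sum_{i'}(-1)^{i'\cdot v}c_{i'j}.$$
Each sum has exactly one nonzero term, so $g$ and $g^*$ are Boolean. Summing first over $u$ gives $\sum_xg(x)(-1)^{x\cdot y}=Mg^*(y)$, and hence $H\psi_{g^*}=\psi_g$. The *mask* of $\Phi$ is the function
$$G(0,x)=\Phi(x)g(x),\qquad G(1,y)=g^*(y).$$

Two queries to $G$ prepare $\psi_\Phi$ exactly. The first produces $\psi_{g^*}$, a Hadamard transform turns this into $\psi_g$, and the second multiplies by $\Phi g$.

**4.2. An ideal oracle.** We will compare $G$ with an oracle that keeps a collection of identical particles. Let $\mathcal H=\mathbf C^{M^2}$, and let $\mathcal F=\bigoplus_{k\ge0}\mathrm{Sym}^k(\mathcal H)$ be its Fock space, where $k$ is the number of particles. Every orthonormal basis of $\mathcal H$ gives an orthonormal *occupation basis* of $\mathcal F$, indexed by the finite multisets of basis vectors.

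For a real unit vector $w$, the space $\mathcal F$ is the tensor product of the Fock space of $w^\perp$ and a factor whose basis $|0\rangle,|1\rangle,\ldots$ counts the particles in state $w$. The annihilation operator $a_w$ acts on that factor by $|k\rangle\mapsto\sqrt k\,|k-1\rangle$. These operators commute with one another and extend linearly in $w$. The sum of $a_w^\dagger a_w$ over an orthonormal basis is the number of particles. We define the *toggle* $\Theta_w$ to be the unitary on the same factor that exchanges $|0\rangle$ and $|1\rangle$ and fixes the other $|k\rangle$.

To each input $e$ of $G$ we assign a vector:
$$w_{0,x}=|x\rangle,\qquad w_{1,y}=Z^y\psi_\Phi .$$
Each of these two families is an orthonormal basis of $\mathcal H$, and vectors from different families have inner product $\pm1/M$. The *ideal oracle* starts with no particles and answers the query $|b,e\rangle$ by applying $\Theta_{w_e}^{\,b}$.

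Fix a $T$-query algorithm, which we may take to be unitary with a pure initial state. Let $\Psi_t$ be its joint state with the ideal oracle after $t\le T$ queries. This state has at most $t$ particles and does not depend on $A$, $\nu$, or $s$.

Each choice of $A$ gives a third orthonormal basis of $\mathcal H$:
$$\zeta_{ij}=M^{-1/2}\sum_u(-1)^{u\cdot j}\,\Phi(x)|x\rangle,\qquad\text{where }x=A^{-1}(i,u).$$
Substitution shows that
$$w_{0,x}=\frac{\Phi(x)}{\sqrt M}\sum_{j'}(-1)^{u\cdot j'}\zeta_{ij'},\qquad w_{1,y}=\frac1{\sqrt M}\sum_{i'}(-1)^{i'\cdot v}\zeta_{i'j}.\tag{4.1}$$
Thus the $w_{0,x}$ of row $i$ span the same space as the $\zeta_{ij}$ of row $i$. The same holds for the $w_{1,y}$ and columns. Comparing (4.1) with the definition of $G$, we also get
$$G(e)=\sqrt M\sum_{i,j}\langle\zeta_{ij}|w_e\rangle\,c_{ij}\qquad\text{for every }e.\tag{4.2}$$

Call a multiset of pairs $(i,j)$ a *matching* if no row or column occurs twice. Let $\Pi$, which depends on $A$, project onto the matchings in the occupation basis of the $\zeta_{ij}$.

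LEMMA 3. *If $36T^2\le M$, then $\mathbf E_A\|(I-\Pi)\Psi_t\|^2\le2T^2/M$ for every $t\le T$.*

**Proof:** We first show that two particles seldom occupy the same vector. Let $\{w_x\}$ be either of the two families, write $a_x$ for $a_{w_x}$, and define
$$C\Psi=\sum_x|x\rangle\otimes a_x^2\Psi .$$
Then $\|C\Psi\|^2$ is the expectation of $\sum_xn_x(n_x-1)$, where $n_x=a_x^\dagger a_x$. A toggle from the same family preserves this quantity.

Now let $w$ belong to the other family. Put $\gamma_x=\langle w|w_x\rangle=\pm1/M$ and $a'_x=a_x-\gamma_xa_w$, and define $C'$ like $C$ but with $a'_x$ in place of $a_x$. Since $a_x'$ is the annihilation operator of a vector orthogonal to $w$, it commutes with $\Theta_w$. Hence $\|C'\Theta_w\Psi\|=\|C'\Psi\|$. Moreover $a_x^2-a_x'^2=2\gamma_xa_xa_w-\gamma_x^2a_w^2$. So for $\Psi$ with at most $T$ particles,
$$\|(C-C')\Psi\|\le\frac2M\Big(\sum_x\|a_xa_w\Psi\|^2\Big)^{1/2}+\frac1M\|a_w^2\Psi\|\le\frac{3T}M\|\Psi\|.$$
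Using this twice, for $\Psi$ with fewer than $T$ particles we get
$$\|C\Theta_w\Psi\|\le\|C\Psi\|+\frac{6T}M\|\Psi\|.$$
By Minkowski's inequality over the values of $(b,e)$, the same bound holds for a query in superposition. The algorithm's own unitaries preserve $\|C\Psi\|$, so $\|C\Psi_t\|\le6T^2/M$. Consequently, measuring $\Psi_t$ in the occupation basis of either family finds a repeated vector with probability at most $18T^4/M^2$.

Write $\Pi=\Pi_{\rm row}\Pi_{\rm col}$, where the two commuting factors allow at most one particle in each row space and each column space, respectively. By (4.1), $\Pi_{\rm row}$ is diagonal in the occupation basis of the $w_{0,x}$. Neither that basis nor $\Psi_t$ depends on $A$, and two distinct strings have the same row with probability $(M-1)/(M^2-1)<1/M$. Therefore
$$\mathbf E_A\|(I-\Pi_{\rm row})\Psi_t\|^2\le\frac{18T^4}{M^2}+\frac{T^2}{2M}\le\frac{T^2}M .$$
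The same argument applies to $\Pi_{\rm col}$ with the $w_{1,y}$. Adding the two bounds finishes the proof. □

LEMMA 4. *The final state of the algorithm with $MEM(G)$, averaged over $A,\nu,s$, is within $6T^2/\sqrt M$ of its final state with the ideal oracle.*

**Proof:** We may assume $36T^2\le M$, as otherwise the bound exceeds 1. Fix $A$. To average over $(\nu,s)$, we give the true oracle a register holding a function of $(\nu,s)$, with inner product given by expectation. The register starts as the constant function 1, and the query operator $O$ multiplies it by $G(e)^b$.

Define a linear map $J$ from $\mathcal F$ to this register by
$$J|S\rangle=\sqrt{(M)_{|S|}}\prod_{(i,j)\in S}c_{ij}$$
for matchings $S$, and $J|S\rangle=0$ for other multisets. The images of the matchings are orthonormal. Indeed, different sets of rows are separated by the signs $s$, two different matchings on the same rows cannot both agree with $\nu$, and $S$ agrees with $\nu$ with probability $1/(M)_{|S|}$. So $J^\dagger J=\Pi$.

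For the same reasons, $\langle S'|J^\dagger c_{ij}J|S\rangle$ vanishes unless one of the matchings $S,S'$ is obtained by adding $(i,j)$ to the other. If the smaller one has size $k$, the value is
$$\sqrt{(M)_k(M)_{k+1}}\,/\,(M)_{k+1}=(M-k)^{-1/2}.$$
Let $\Lambda$ multiply $k$-particle states by $(1-k/M)^{-1/2}$. By (4.2), between states with at most $T$ particles,
$$J^\dagger G(e)J=\Pi\,(a_{w_e}^\dagger\Lambda+\Lambda a_{w_e})\,\Pi .$$

The vector $w_e$ lies in a single row space or column space, so states in the range of $\Pi$ have at most one particle in state $w_e$. It follows that $\|\Pi a_{w_e}\Pi\|\le1$ and $\Pi(a_{w_e}^\dagger+a_{w_e})\Pi=\Pi\Theta_{w_e}\Pi$. Also $\|\Lambda-I\|\le T/M$ on the states in question. Writing $\Theta$ for the ideal query operator, we conclude that between such states
$$\|J^\dagger OJ-\Pi\Theta\Pi\|\le2T/M.\tag{4.3}$$

Let $\Psi$ and $\Psi'=\Theta\Psi$ be the ideal states just before and just after some query. Expanding the squares and using (4.3),
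$$\begin{aligned}\|OJ\Psi-J\Psi'\|^2&\le\|\Theta\Pi\Psi-\Pi\Psi'\|^2+4T/M\\&\le\big(\|(I-\Pi)\Psi\|+\|(I-\Pi)\Psi'\|\big)^2+4T/M .\end{aligned}$$
By Lemma 3, the expectation of this over $A$ is at most $12T^2/M$.

The map $J$ sends the empty state to 1 and commutes with the algorithm's unitaries. Summing over the queries, the true final joint state differs from $J\Psi_T$ by at most $\sqrt{12}\,T^2/\sqrt M$ in expected norm. Finally, the algorithm's reduced states in $\Psi_T$ and $J\Psi_T$ differ by a positive operator of trace $\|(I-\Pi)\Psi_T\|^2$. The total distance is at most $\sqrt{12}\,T^2/\sqrt M+T^2/M\le6T^2/\sqrt M$. □

**4.3. Running the ideal oracle on examples.** A *slot* will be a register of $2m+1$ qubits. We identify $|x\rangle\in\mathcal H$ with $|x,1\rangle$, and we name two further states $\star=|0^{2m},0\rangle$ and $\bot=|1^{2m},0\rangle$. Set
$$\chi_\Phi=(\psi_\Phi-\star)/\sqrt2 .$$
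This is the example $\xi_\Phi$ in another basis: apply $H$ to the label, and then apply $-H$ to the other qubits if the label is 0.

LEMMA 5. *For all $T$ and $0<\delta\le1$, the mask has a $T$-query simulator with error $\delta+6T^2/\sqrt M$ that uses $O(T^4/\delta)$ copies of $\chi_\Phi$ and time polynomial in $m$, $T$, and $1/\delta$.*

**Proof:** By Lemma 4 it suffices to implement the ideal oracle with error $\delta$. We store a state of at most $T$ particles as a symmetric state of $T$ slots, with $\bot$ in the unused slots.

Let $W$ be the following fixed, efficiently implementable unitary. It preserves the set $L$ of slots holding $\bot$ or $\star$, as well as the contents of all other slots. If $L$ is nonempty, it exchanges the all-$\bot$ state of $L$ with the uniform superposition of the $|L|$ states having a single $\star$. It fixes the states of $L$ orthogonal to these two. On symmetric states with at least one $\bot$, it therefore toggles the number of $\star$'s between 0 and 1 and leaves larger numbers alone.

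Let $R_w$ be the reflection of one slot that exchanges $w$ and $\star$. There are fewer than $T$ particles before each query, so
$$\Theta_w=R_w^{\otimes T}\,W\,R_w^{\otimes T}$$
on all states that arise. For $w=w_{0,x}$ this is a known circuit. For $w=w_{1,y}$ we have
$$R_w=Z^y\,(I-2|\chi_\Phi\rangle\langle\chi_\Phi|)\,Z^y,$$
where $Z^y$ acts as the identity outside $\mathcal H$. Since $R_w^2=I$, a toggle can be controlled by controlling $W$ alone. The whole run thus takes $2T^2$ reflections about $\chi_\Phi$, and we implement each with error $\delta/(2T^2)$ by (A). □

**5. Tight Encodings.** The simulator of Lemma 5 is wasteful because it examines every slot at every query. We remove this cost by choosing $\Phi$ so that copies of $\chi_\Phi$ can be made without any access to the target.

**5.1. Tags and pads.** The following notion lets us treat uniform examples and general states together.

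DEFINITION 6. *A* sign model of accuracy $\eta$ *for a family of $d$-qubit states has two parts. The first is an efficient channel $\mathcal N$ from $d$ qubits to $h$ qubits, common to the family. The second gives, for each state $\rho$ and each $k\in\{0,1\}^{2d}$, a distribution $\mu_k$ on Boolean functions $\sigma$ of $h$ bits. We require that $\mu_k$ is invariant under $\sigma\mapsto-\sigma$ and that $\mathbf E_{\mu_k}|\psi_\sigma\rangle\langle\psi_\sigma|$ is within $\eta$ of $\mathcal N(P_k\rho P_k^{\mathsf T})$.*

Given a sign model, choose a tag length $\kappa$ with $\kappa+h=2m$ even. Independently for each *tag* $r\in\{0,1\}^\kappa$, draw a uniform *key* $k_r\in\{0,1\}^{2d}$ and then draw $\sigma_r$ from $\mu_{k_r}$. Put
$$\Phi(r,z)=\sigma_r(z),\qquad K(r,u)=(-1)^{k_r\cdot u}\quad(u\in\{0,1\}^{2d}).$$
The *tagged encoding* $F$ is the disjoint union of $K$ and the mask $G$ of $\Phi$.

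LEMMA 7. *There is a constant $c$ such that the tagged encoding is $\lambda$-tight whenever $\kappa\ge12\lambda+c$ and $\eta\le2^{-6\lambda-c}$.*

**Proof:** A query to $F$ can be made with one query to $G$ and one to $K$. We change the experiment in three steps.

*Removing the mask.* Once all $k_r$ and $\sigma_r$ are fixed, the queries to $K$ may be regarded as part of the algorithm. Lemma 5 with $\delta=\epsilon/4$ then replaces $G$ by a procedure using $\ell=O(T^4/\epsilon)$ copies of $\chi_\Phi$. The error is $\epsilon/4+6T^22^{-m/2}$. The $\sigma_r$ now enter only through these copies.

*Separating the tags.* Fix the keys and expand
$$\chi_\Phi^{\otimes\ell}=2^{-\ell/2}\Big(2^{-\kappa/2}\sum_r|r\rangle\psi_{\sigma_r}-\star\Big)^{\otimes\ell}.$$
The terms with a repeated tag have total squared norm at most $\ell^22^{-\kappa}$. We delete them and renormalize, with error at most $\ell2^{-\kappa/2}$. What remains is
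$$\sum_S\pm\sqrt{p(S)}\;V_S\bigotimes_{r\in S}\psi_{\sigma_r}.$$
Here $S$ ranges over sets of tags, and $p$ is the distribution of a $\mathrm{Binomial}(\ell,1/2)$ number of uniform tags, conditioned on their being distinct. The isometry $V_S$ attaches each tag to its state and forms the uniform superposition of all placements of these into $\ell$ slots, with $\star$ in the other slots. It is efficient, because the placement can be read from the tags and so erased.

Now average over the $\sigma_r$. A cross term between $S\ne S'$ is odd in some $\sigma_r$, so it vanishes. Up to a further error $\ell\eta$, the copies may therefore be produced by drawing $S$ from $p$ and applying $V_S$ to
$$\bigotimes_{r\in S}\mathcal N(P_{k_r}\rho P_{k_r}^{\mathsf T}).$$
We draw $S$ in a single attempt and give up if a tag repeats, which adds at most $\ell2^{-\kappa/2}$ to the error. The set $S$ is classical and independent of the keys. The keys outside $S$ now occur only in the queries to $K$, so by (C) we may take them from a $2T$-wise independent function.

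*Postponing the state.* For each $r\in S$, create a maximally entangled pair of $d$-qubit registers $A_r,B_r$ and a register $C_r$ in state $U|0\rangle$. A Bell measurement on $B_r$ and the designated part of $C_r$ gives a uniform $k_r$ and leaves $A_r$ in state $P_{k_r}\rho P_{k_r}^{\mathsf T}$. This is the joint distribution that we need, so we apply $\mathcal N$ and $V_S$ to the registers $A_r$.

Let $Q_{r,u}$ be the unitary on $B_rC_r$ that multiplies the Bell outcome $k$ by $(-1)^{k\cdot u}$. We answer a query to $K(r,u)$ with $r\in S$ by applying $Q_{r,u}^{\,b}$. These operators commute with the Bell measurement, and nothing else acts on $B_rC_r$. The measurement can therefore be omitted.

Next, start each $C_r$ in state $|0\rangle$ and use $U^{-1}Q_{r,u}^{\,b}U$ in place of $Q_{r,u}^{\,b}$. This is a change of basis on private registers, so the algorithm's state is unaffected. Each query now needs only one call to $U$ and one to $U^{-1}$. Controlled on the queried tag, we swap $C_r$ into a spare register. There we apply $U$, then $Q_{r,u}^{\,b}$, then $U^{-1}$, and we swap back. If $r\notin S$, nothing acts on the spare register between the two calls, and they cancel.

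The last step introduces no error, so the total is at most
$$\epsilon/4+6T^22^{-\kappa/4}+2\ell2^{-\kappa/2}+\ell\eta .$$
Since $T\le2^\lambda$, $\epsilon\ge2^{-\lambda}$, and $\ell=O(2^{5\lambda})$, this is at most $\epsilon/2$ for a suitable $c$. This gives the first simulator of Definition 2. It works for every preparer $U$, so (B) with $q=2T$ and $\delta=\epsilon/2$ gives the second. □

**5.2. The uniform distribution.** For $z=(x,b)\in\{0,1\}^{n+1}$, let $f^\circ(z)=f(x)^b$. A Hadamard gate on the label takes $\xi_f$ to $\psi_{f^\circ}$, so it is enough to encode the latter. These states have a sign model of accuracy 0. Take $h=d=n+1$, let $\mathcal N$ be the identity, and let $\mu_k$ be uniform on the two functions
$$\sigma(z)=\pm(-1)^{k'\cdot z}f^\circ(z+k''),$$
whose phase states are $\pm P_k\psi_{f^\circ}$. Figure 5.1 gives the generator.

> **Input:** $MEM(F)$, where $F$ is the tagged encoding of $\psi_{f^\circ}$
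>
> **Output:** the quantum example $\xi_f$
>
> 1. Prepare the uniform superposition on $2m$ qubits and query $G(1,\cdot)$.
> 2. Apply $H$ and query $G(0,\cdot)$. Regard the qubits as two registers $r,z$.
> 3. Query $K(r,(z,0))$.
> 4. Apply $H$ to $z$, query $K(r,(0,z))$, and apply $H$ to $z$ again.
> 5. Apply $H$ to the last qubit of $z$ and return the register $z$.
>
> FIG. 5.1. *Generating a uniform quantum example with four queries.*

After line 2 the state is $\psi_\Phi=2^{-\kappa/2}\sum_r\pm|r\rangle P_{k_r}\psi_{f^\circ}$. Lines 3 and 4 apply $P_{k_r}^{-1}$, which leaves $\psi_{f^\circ}$ unentangled with the tag. Together with Lemma 7, this proves our first main result.

THEOREM 8. *For all $n$ and $\lambda$, the uniform quantum examples of the Boolean functions $f$ on $n$ bits have a $\lambda$-tight encoding by functions $F$ on $O(n+\lambda)$ bits. An efficient generator prepares $\xi_f$ exactly with four queries, for every outcome of the random choices. Each value of $F$ is determined by these choices, which are independent of $f$, and by at most one value of $f$.*

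The random choices are exponentially long, but they can be shortened in the usual way. Suppose that $f$ has a polynomial-size circuit and that there are one-way functions secure against polynomial-size quantum circuits. Take $\lambda=n$. Replace the random functions by quantum-secure pseudorandom functions [21], and replace $\nu$ by a pseudorandom permutation secure under forward and inverse quantum queries [23]. Then $F$ has a polynomial-size classical circuit, and the generator is still exact. The acceptance probability of any polynomial-time algorithm changes only negligibly.

**5.3. Arbitrary distributions.** When $D$ is not uniform, the amplitudes of $\xi_{f,D}$ have unequal magnitudes. We spread the state out until its density matrix is entrywise close to a multiple of the identity, and then we round a Gaussian vector.

LEMMA 9. *Let $t\ge3d$ and $h=2t+d$. There is an efficient real unitary $\Gamma$ on $h$ qubits such that the real $d$-qubit states have a sign model of accuracy $O(2^{5d/2-t})$ with*
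$$\mathcal N(\tau)=\Gamma\Big(\frac I{4^t}\otimes\Big(\frac2\pi\,\tau+\Big(1-\frac2\pi\Big)\frac I{2^d}\Big)\Big)\Gamma^{\mathsf T}.$$

**Proof:** For $y=(y_1,y_2)\in GF(2^t)^2$, let $\beta(y)$ be the first $2d$ bits of the product $y_1y_2$. Define
$$\Gamma=(H\otimes I)\sum_y|y\rangle\langle y|\otimes P_{\beta(y)} .$$
Let $\tau$ be any real state, and write $\tau=2^{-d}\sum_k\tau_kP_k$, where $\tau_0=1$ and $|\tau_k|\le1$. We have $P_\beta P_kP_\beta^{\mathsf T}=(-1)^{L_k(\beta)}P_k$ for a linear form $L_k$ that is nonzero when $k\ne0$. Let $B_k$ be the diagonal matrix with entries $(-1)^{L_k(\beta(y))}$. Then
$$\Sigma:=2^h\,\Gamma\,(4^{-t}I\otimes\tau)\,\Gamma^{\mathsf T}=I+\sum_{k\ne0}\tau_k\,HB_kH\otimes P_k .$$

For $k\ne0$, the function $L_k(\beta(y))$ is a nondegenerate bilinear form in $y_1$ and $y_2$. Hence every entry of $HB_kH$ is $\pm2^{-t}$. Only $2^d$ of the matrices $P_k$ are nonzero in any given position. So every entry of $\Sigma-I$ has magnitude at most $\alpha=2^{d-t}\le1/4$.

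The matrix $\Sigma$ is real and positive semidefinite. Let $\sigma$ be the vector of signs of a centered Gaussian vector with covariance $\Sigma$. Its distribution is invariant under negation. By (D), for $z\ne z'$,
$$\mathbf E[\sigma(z)\sigma(z')]=\frac2\pi\arcsin\frac{\Sigma_{zz'}}{\sqrt{\Sigma_{zz}\Sigma_{z'z'}}}=\frac2\pi\Sigma_{zz'}+O(\alpha^2).$$
Thus $\Delta=\mathbf E[\sigma\sigma^{\mathsf T}]-\frac2\pi\Sigma-(1-\frac2\pi)I$ has entries $O(\alpha^2)$ off the diagonal and $O(\alpha)$ on it. Bounding the trace norm by means of the Frobenius norm,
$$\big\|\mathbf E|\psi_\sigma\rangle\langle\psi_\sigma|-\mathcal N(\tau)\big\|_1=2^{-h}\|\Delta\|_1\le2^{-h/2}\|\Delta\|_2=O(2^{h/2}\alpha^2+\alpha)=O(2^{5d/2-t}).$$
We obtain $\mu_k$ by taking $\tau=P_k\rho P_k^{\mathsf T}$. □

THEOREM 10. *For all $n$ and $\lambda$, the real $n$-qubit states, pure or mixed, have a $\lambda$-tight encoding by functions $F$ on $O(n+\lambda)$ bits. An efficient generator makes twelve queries, and the expectation over $F$ of the distance from its output to the encoded state is at most $2^{-\lambda}$. In particular, this applies to $QEX(f,D)$ for every $f$ and $D$.*

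**Proof:** Let $c'$ be a large constant, and put $p=\lambda+c'$ and $d=n+p$. We encode the padded state $\rho'=\rho\otimes|0^p\rangle\langle0^p|$. Use Lemma 9 with $t=3d+6\lambda+c'$, and take the least $\kappa\ge d+12\lambda+c'$ with $\kappa+h$ even. A copy or preparer of $\rho$ gives one of $\rho'$, so Lemma 7 shows that the encoding is $\lambda$-tight.

Consider the following four-query circuit. It prepares $\psi_\Phi$, applies $\Gamma^{\mathsf T}$ to the register $z$, and applies $P_{k_r}^{-1}$ to the last $d$ qubits as in Figure 5.1. The reduced state $\bar\tau$ of these qubits is an average of $2^\kappa$ independent, identically distributed density matrices, one for each tag. Their mean is within $\eta$ of
$$\tau^*=\frac2\pi\rho'+\Big(1-\frac2\pi\Big)\frac I{2^d}.$$
The expected squared Frobenius distance from $\bar\tau$ to its mean is at most $2^{-\kappa}$. Let $\delta$ be $2^{-p}$ plus the distance from $\bar\tau$ to $\tau^*$. Then
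$$\mathbf E\,\delta\le2^{-p}+\eta+2^{(d-\kappa)/2}.$$

Add a qubit that reads 1 with probability $\pi/8$. Call an outcome *good* if this qubit is 1 and the padding is $0^p$. On the $n$ output qubits, the unnormalized reduced state of the good part is within $O(\delta)$ of $\rho/4$. In particular the good part has norm $\sin\theta$, where $\theta=\pi/6+O(\delta)$.

One round of amplitude amplification uses the circuit or its inverse three times in all, for twelve queries. It reduces the norm of the bad part to $|\cos3\theta|=O(\delta)$. The output is then within $O(\delta)$ of $\rho$, which suffices when $c'$ is large. □

Complex states require one change. Queries are real operators, so conjugating the gates of a generator for $\rho$ gives a generator for $\bar\rho$. Every Boolean oracle that supplies $\rho$ therefore supplies $\rho\otimes\bar\rho$. It need supply nothing more. In the basis of vectorized Hermitian Pauli matrices, $\rho\otimes\bar\rho$ has the real entries $2^{-n}\operatorname{tr}(P\rho Q\rho)$, so Theorem 10 applies to it. This yields a statement conjectured in [19, footnote 3], for preparers of unrestricted width.

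COROLLARY 11. *Suppose that a problem about an arbitrary state $\rho$ can be solved with probability $2/3$, for every preparer $U$ of any width, by $q$ calls to $U$, $U^{-1}$, $\bar U$, $U^{\mathsf T}$ and their controlled forms. Then it can be solved with probability $3/5$ from $O(q^2)$ copies of $\rho\otimes\bar\rho$.*

**Proof:** Let $U$ be the generator of Theorem 10 for $\rho\otimes\bar\rho$, with $\lambda=2\log_2q+O(1)$. Each of the listed calls costs twelve queries. If $U$ prepares $\rho$ with error $\delta$, then Uhlmann's theorem gives an exact preparer within $\sqrt{2\delta}$ of $U$ in operator norm. Running the algorithm with $U$ therefore loses $O(q2^{-\lambda/2})$ in average success probability. Now simulate the $12q$ queries with a small constant error. □

**6. The Encoded Oracle vs. a Membership Oracle for the Target.** Theorem 8 lets us restate both main results of [5] for an ordinary Boolean oracle. Because the encoding is tight, we also get the exact order of the cost of a membership query.

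THEOREM 12. *Let $F$ be the encoding of Theorem 8 with $\lambda=n$. Then DNF is quantum learnable from $MEM(F)$ in polynomial time with respect to the uniform distribution. However, computing $f(x_0)$ at a given point $x_0$ with probability $2/3$ takes $\Theta(2^{n/2})$ queries to $F$. The lower bound holds even for DNF with at most one term.*

**Proof:** For learning, run the algorithm of [5] on the examples produced by Figure 5.1. For the upper bound, amplify the component of $\xi_f$ in which $x=x_0$.

For the lower bound, follow [5] and take two functions that differ only at $x_0$, one of them identically false. Their examples have inner product $1-2^{-n}$, so telling them apart with constant advantage takes $\Omega(2^n)$ copies. A $T$-query algorithm with $T\le2^n$, simulated with $\epsilon=1/10$, does so with $O(T^2)$ copies. □

It remains to show that no other encoding could be simulated from fewer examples. A generator can be run backward, so it permits Grover search, and search from copies is quadratically slower. To obtain the dependence on $\epsilon$ we chain about $1/\epsilon$ simulations, as in [13].

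THEOREM 13. *Suppose that an encoding of the uniform quantum examples on $n$ bits has an exact $q$-query generator. Let $T\ge3q$, $\epsilon\le1/10$, and $2^n\ge(T/\epsilon)^2$. Then a $T$-query simulator with error $\epsilon$ that is given only examples needs $\Omega(T^2/(q^2\epsilon))$ of them.*

**Proof:** Since $\xi_f$ is pure, the generator outputs $\xi_f\otimes\omega$ for some state $\omega$. Run it once and keep $\omega$. A reflection about $\xi_f\otimes\omega$ costs $2q$ queries, and in the presence of $\omega$ it acts as the reflection about $\xi_f$. So $T$ queries provide $a=\lfloor(T-q)/(2q)\rfloor=\Omega(T/q)$ such reflections.

Suppose that the simulator uses $\ell$ examples, and run $b=\lfloor1/(10\epsilon)\rfloor$ independent simulations in sequence. This provides $L=ab$ reflections from $b\ell$ examples, with total error at most $1/10$.

Let $f_0$ be constant, and let $f_1$ differ from it on a fraction $1-\cos\theta$ of the inputs, where $\pi/(8L)\le\theta\le\pi/(4L)$. Such a function exists because $2^n\ge400L^2$. The angle between $\xi_{f_0}$ and $\xi_{f_1}$ is $\theta$. Start from the known state $\xi_{f_0}$, and reflect alternately about $\xi_f$ and $\xi_{f_0}$, $L$ times each. If $f=f_0$ the state does not move. If $f=f_1$ it turns through the angle $2L\theta\in[\pi/4,\pi/2]$.

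Thus $b\ell$ examples distinguish the two cases with advantage at least $1/2-2/10$. The two states of $b\ell$ examples have inner product $(\cos\theta)^{b\ell}$, so $b\ell=\Omega(L^2)$. Hence $\ell=\Omega(a^2b)$. □

**7. Concluding Remarks.** A quantum example oracle can be built from a Boolean oracle that is exponentially weaker than a membership oracle for the target. That Boolean oracle can be made as weak, up to a constant factor, as any reversible source of the examples. The weakness concerns what the oracle reveals to its user. Whoever evaluates our function $F$ must still be able to evaluate $f$.

Two limitations suggest further questions. First, the encoding of Theorem 10 need not be efficiently computable, even for simple $f$ and $D$. We do not know which distributions admit a tight encoding that is efficient and exact, as the uniform distribution does. Second, our simulators have memory, so the results do not cover algorithms whose advice or witness depends on $F$. An equivalence that survived such advice would give a general way to turn separations between proof systems with state oracles into separations with Boolean oracles.
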